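\documentclass[journal]{IEEEtran}
\usepackage{cite,booktabs}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pind}{\mathcal{P}_{\mathrm{ind}}}
\newcommand{\Piid}{\mathcal{P}_{\mathrm{iid}}}

\begin{document}

\title{A Sharp Cantelli Inequality for Independent Disturbances: Exact Conic Chance Constraints at Risk Levels up to $1/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moment-based distributionally robust Model Predictive Control tightens its constraints with Cantelli's inequality, which ignores that the disturbances are independent over time. In this paper we determine the exact worst-case quantile of a sum of independent zero-mean random variables with given variance bounds, for any number of summands and every risk level $\varepsilon\le 1/8$. We prove that this quantile is second order cone representable. For affine policies and independent, not necessarily identically distributed disturbances, individual half-space chance constraints at these risk levels therefore have an exact convex reformulation. The formula fails for every $\varepsilon\in(1/4,1/2)$. For identically distributed disturbances it remains safe and is exact in special cases, while the true feasible set can be nonconvex. With a fixed tube gain, the new tightening gives recursive feasibility and closed-loop chance constraint satisfaction.
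\end{abstract}

\section{Introduction}
Stochastic model predictive control (MPC) handles unbounded disturbances by allowing each constraint to be violated with a small probability $\varepsilon$ \cite{farina}. Often only the first two moments of the disturbance can be estimated reliably. Distributionally robust MPC (DR-MPC) then enforces the chance constraints for all distributions that are compatible with these moments \cite{vanparys,paulson,mark,sun}.

The standard tool is Cantelli's inequality. It prescribes a back-off of $\sqrt{(1-\varepsilon)/\varepsilon}$ standard deviations and leads to a second order cone (SOC) constraint, which is exact if only the mean and covariance of the whole uncertain vector are known \cite{elghaoui,calafiore}. In control one usually knows more. For instance, Mark and Liu \cite{mark} assume i.i.d.\ disturbances, learn an ambiguity set for the distribution of a single disturbance, and then apply \cite[Thm.~3.1]{calafiore} to the stacked sequence. This step is safe. However, the extremal sum in Cantelli's inequality takes only two values, which is impossible for a sum of two or more independent nonconstant terms. This raises two questions. What is the true back-off under independence, and is the resulting constraint still tractable? Moment duality does not answer them, because a set of product measures is not convex.

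\subsubsection*{Contribution}
We answer both questions for $\varepsilon\le1/8$, which includes the usual satisfaction levels of $90\%$, $95\%$ and $99\%$. The summands are independent with zero mean and bounded variances, and they may have different distributions. Theorem~\ref{thm:main} gives the sharp one-sided tail bound and the unique extremal distribution, for any number of summands and arbitrary variance bounds. Theorem~\ref{thm:soc} shows that the resulting half-space chance constraint is equivalent to a small system of SOC constraints. Thus the finite horizon problem with affine disturbance feedback can be solved without any conservatism in the chance constraints.

The results have two limitations. First, the formula is false for $1/4<\varepsilon<1/2$ (Proposition~\ref{prop:range}), and we do not settle the range $1/8<\varepsilon\le1/4$. Second, if the disturbances are also identically distributed, as in \cite{mark}, our constraint is safe and improves on Cantelli's, but it is not always exact. In that setting no exact convex reformulation exists in general, and our back-off is the smallest one that depends only on the variances of the summands (Proposition~\ref{prop:iid}).

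Extremal problems for independent variables with given moments go back to Hoeffding \cite{hoeffding}, who reduced them to distributions with finitely many atoms, see also \cite{shrikhande}. Samuels \cite{samuels} studied the analogous problem for nonnegative summands with given means, and our extremal sums have the form that he found for large thresholds. The closest work is that of Li and Prokhorov \cite{li}, who consider independent summands with given means and variances and single out two-point distributions with equal ranges. This structure reappears here, although we do not use their results. That a large deviation is typically caused by one large summand is the idea behind the inequalities of Fuk and Nagaev \cite{fuk}, which are not sharp. The Bernstein approximation \cite{nemirovski} exploits independence, but requires exponential moments. Recent sharp Chebyshev-type bounds use kurtosis \cite{kurtosis} or log-concavity \cite{grechuk} instead of independence. To the best of our knowledge, neither Theorem~\ref{thm:main} nor Theorem~\ref{thm:soc} has been established before.

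Section~\ref{sec:prelim} states the problem and defines the back-off. Section~\ref{sec:ineq} proves the sharp inequality and Section~\ref{sec:mpc} derives the conic reformulation. Closed-loop properties are treated in Section~\ref{sec:theory}, followed by an example and conclusions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $y_+=\max(y,0)$ and $\one\{\cdot\}$ for the indicator function. For an event $F$ we set $\EE\{Z;F\}=\EE\{Z\,\one\{F\}\}$. The Euclidean norm is $\Vert\cdot\Vert$, the semidefinite order is $\preceq$, and $\delta_0$ is the unit mass at zero. A Bernoulli variable with parameter $q$ equals $1$ with probability $q$ and $0$ otherwise.

\subsection{Problem setting}
Consider the linear system
\begin{align}
x(k+1)=Ax(k)+Bu(k)+Ew(k) \label{eq:sys}
\end{align}
with measured state $x$, input $u$ and disturbance $w\in\RR^{n_w}$. It is subject to the individual chance constraints
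\begin{align}
\PP\big(h_r^\top x(k)+l_r^\top u(k)\le1\big)\ge1-\varepsilon_r,\quad r=1,\dots,n_r. \label{eq:cc}
\end{align}
Given $\bar\Sigma\succeq0$, the ambiguity set for one disturbance is
\begin{align*}
\mathcal P\coloneqq\{\mu\mid \EE_\mu\{w\}=0,\ \EE_\mu\{ww^\top\}\preceq\bar\Sigma\}.
\end{align*}
In the data-driven setting of \cite{mark}, $\bar\Sigma$ is an inflated sample covariance. Let $\Pind$ be the set of distributions of sequences whose members are independent and each have a distribution in $\mathcal P$. Let $\Piid\subset\Pind$ be the subset in which all members have the same distribution.

Under an affine policy, each robustified constraint \eqref{eq:cc} takes the form
\begin{align}
\inf_{\PP\in\Pind}\PP\Big(\sum_{j=1}^n g_j^\top w_j\le\tau\Big)\ge1-\varepsilon, \label{eq:dr}
\end{align}
where $w_1,\dots,w_n$ are the disturbances that have acted so far, and the vectors $g_j$ and the margin $\tau$ are deterministic. We set
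\begin{align}
\sigma_j\coloneqq\Vert\bar\Sigma^{1/2}g_j\Vert,\qquad\sigma\coloneqq(\sigma_1,\dots,\sigma_n). \label{eq:sigma}
\end{align}
Cantelli's inequality states that a zero-mean variable $S$ with variance $V>0$ satisfies $\PP(S\ge\tau)\le V/(V+\tau^2)$ for $\tau>0$, with equality only if $S$ takes two values. It yields the usual sufficient condition for \eqref{eq:dr},
\begin{align}
\tau\ge\sqrt{(1-\varepsilon)/\varepsilon}\;\Vert\sigma\Vert. \label{eq:cantelli}
\end{align}

\subsection{The back-off}
Let $\sigma\in\RR^n_{\ge0}$. For $D>0$ with $D\ge2\max_j\sigma_j$ define
\begin{align*}
q_j(D)\coloneqq\tfrac12\Big(1-\sqrt{1-4\sigma_j^2/D^2}\Big),
\end{align*}
which is the smaller root of $D^2q(1-q)=\sigma_j^2$. If $\sigma\neq0$, then $\prod_j(1-q_j(D))$ is continuous and strictly increasing in $D$. It starts at a value of at most $1/2$ and tends to $1$.

\begin{definition}\label{def:rho}
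For $\varepsilon\in(0,1/2)$ and $\sigma\ne0$, let $D^*$ be the unique solution of
\begin{align}
\prod_{j=1}^n\big(1-q_j(D)\big)=1-\varepsilon \label{eq:D}
\end{align}
and let $q_j^*=q_j(D^*)$. The back-off is
\begin{align}
\rho_\varepsilon(\sigma)\coloneqq D^*\Big(1-\sum_{j=1}^nq_j^*\Big). \label{eq:rho}
\end{align}
For $\sigma=0$ we set $D^*=\rho_\varepsilon(0)=0$.
\end{definition}

The back-off is continuous in $\varepsilon$ and has the following meaning. Let $\sigma\ne0$, let $Y_j$ be independent Bernoulli variables with parameters $q_j^*$, and put
\begin{align}
X_j^*\coloneqq D^*(Y_j-q_j^*). \label{eq:extremal}
\end{align}
Then $X_j^*$ has mean zero and variance $\sigma_j^2$. The sum reaches $\rho_\varepsilon(\sigma)$ exactly when at least one $Y_j$ equals $1$. Hence
\begin{align}
\PP\Big(\sum_jX_j^*\ge\rho_\varepsilon(\sigma)\Big)=\varepsilon. \label{eq:attained}
\end{align}

\begin{proposition}\label{prop:bounds}
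Let $\varepsilon\in(0,1/2)$ and $\Lambda=-\log(1-\varepsilon)$. Then
\begin{align}
\frac{1-\Lambda}{\sqrt\Lambda}\,\Vert\sigma\Vert\le\rho_\varepsilon(\sigma)\le\sqrt{\frac{1-\varepsilon}{\varepsilon}}\,\Vert\sigma\Vert. \label{eq:bounds}
\end{align}
The second inequality is strict if at least two $\sigma_j$ are nonzero.
\end{proposition}
\begin{proof}
Let $\sigma\neq0$. From \eqref{eq:D} we get $\sum_jq_j^*\le\Lambda<1$ and thus $\Vert\sigma\Vert^2\le(D^*)^2\Lambda$. Inserting both into \eqref{eq:rho} gives the lower bound. The upper bound is Cantelli's inequality applied to \eqref{eq:attained}. If two $\sigma_j$ are nonzero, then $\sum_jX_j^*$ takes at least three values, so equality is impossible.
\end{proof}

\section{A sharp Cantelli inequality}\label{sec:ineq}
We now show that no independent variables are worse than \eqref{eq:extremal}. After a shift and a scaling, this becomes a comparison with Bernoulli variables.

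\subsection{A pointwise bound}
For $y\in\RR$ define the difference quotients
\begin{align*}
\Delta_\xi(y)\coloneqq\frac{(y+\xi)_+^2-y_+^2}{\xi}\quad(\xi\ne0),\qquad\Delta_0(y)\coloneqq2y_+.
\end{align*}
By convexity, $0\le\Delta_\xi\le\Delta_0$ for $\xi<0$. For $\xi\in[0,1)$ we write $\theta=1-\xi$ throughout this section and set
\begin{align*}
T_\xi(y)\coloneqq\theta y_+^2+(1-\xi^2)\Delta_\xi(y).
\end{align*}

\begin{lemma}\label{lem:point}
For all $\xi\in[0,1)$ and $y\in\RR$,
\begin{align}
T_\xi(y)+\one\{y\ge\theta\}\le\Big(1-\frac{3\theta}5+\frac{8y}5\Big)^2+\theta y^2. \label{eq:point}
\end{align}
\end{lemma}
\begin{proof}
The term in parentheses equals $H=(2+3\xi+8y)/5$. We distinguish three cases.

\emph{Case 1: $y\le-\xi$.} The left-hand side is zero.

\emph{Case 2: $y\ge0$.} Here $\Delta_\xi(y)=\xi+2y$, so the claim reads
\begin{align*}
F(y)\coloneqq H^2-(1-\xi^2)(\xi+2y)\ge\one\{y\ge\theta\}.
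\end{align*}
Since $5H=(2-\xi)+4(\xi+2y)$, we have
\begin{align*}
25H^2\ge16(2-\xi)(\xi+2y).
\end{align*}
Moreover, $16(2-\xi)-25(1-\xi^2)=25\xi^2-16\xi+7>0$. Thus $F(y)\ge0$ for all $y\ge0$. At $y=\theta$ we find
\begin{align*}
F(\theta)=1+\theta^3,\qquad F'(\theta)=\tfrac{16}5(1+\theta)-2(1-\xi^2)>0.
\end{align*}
As $F$ is convex, $F(y)\ge1$ for $y\ge\theta$.

\emph{Case 3: $-\xi<y<0$.} The left-hand side of \eqref{eq:point} equals $(1-\xi^2)(\xi+y)^2/\xi$. We have
\begin{align*}
0<(2+3\xi)(\xi+y)&=5\xi H+(5\xi-2)|y|\\
&\le5\xi H+(5\xi-2)_+|y|.
\end{align*}
The Cauchy--Schwarz inequality gives
\begin{align*}
(2+3\xi)^2(\xi+y)^2\le\Big(25\xi^2+\frac{(5\xi-2)_+^2}{\theta}\Big)(H^2+\theta y^2).
\end{align*}
It therefore suffices to show
\begin{align*}
\xi(2+3\xi)^2-25\xi^2(1-\xi^2)-(1+\xi)(5\xi-2)_+^2\ge0.
\end{align*}
For $\xi\le2/5$ this expression equals $25\xi F(0)\ge0$. For $\zeta=5\xi-2>0$ it equals
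\begin{multline*}
25\xi^4-16\xi^3-18\xi^2+20\xi-4\\
=\tfrac1{125}\big(5\zeta^4+\zeta(24\zeta^2-66\zeta+108)+92\big).
\end{multline*}
This is positive, because $66^2<4\cdot24\cdot108$.
\end{proof}

\subsection{Comparison with Bernoulli variables}
\begin{proposition}\label{prop:bern}
Let $q_1,\dots,q_n\in[0,1)$ satisfy
\begin{align}
\sum_{j=1}^n\frac{q_j}{1-q_j}\le\frac17. \label{eq:odds}
\end{align}
Let $Z_1,\dots,Z_n$ be independent real random variables with $\EE\{Z_j\}=q_j$ and $\EE\{Z_j^2\}\le q_j$. Then
\begin{align}
\PP\Big(\sum_{j=1}^nZ_j<1\Big)\ge\prod_{j=1}^n(1-q_j). \label{eq:bern}
\end{align}
Equality holds if and only if every $Z_j$ is Bernoulli.
\end{proposition}

The idea of the proof is to mark $Z_j$ with probability $\min((Z_j)_+^2,1)$. No variable is marked with probability at least $\prod_j(1-q_j)$. We lose the outcomes in which the sum reaches $1$ without a mark, and we gain those in which it stays below $1$ despite a mark. A leave-one-out identity, as used in the Stein--Chen method \cite{chen}, bounds the loss by an integral against the same measures as the gain. Lemma~\ref{lem:point} then compares the integrands.

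\begin{proof}
\emph{Step 1: Splitting.} Let $\mu_j$ be the distribution of $Z_j$. Set $\varphi(\xi)=\min(\xi_+^2,1)$, $\pi_j=\EE\{\varphi(Z_j)\}$ and $s_j=q_j-\pi_j$. The second moment bound implies
\begin{align}
s_j\ge\EE\{Z_j^2;Z_j<0\}+\EE\{Z_j^2-1;Z_j\ge1\}\ge0. \label{eq:slack}
\end{align}
Let $L_1,\dots,L_n$ be independent with distributions $\nu_j=(1-\varphi)\mu_j/(1-\pi_j)$. They are square integrable and satisfy $L_j<1$. Put $L=\sum_jL_j$ and $W_j=L-L_j$. Define measures on $[0,1)$ by
\begin{align*}
m_j(d\xi)\coloneqq\frac{\xi^2\,\one\{0<\xi<1\}\,\mu_j(d\xi)+s_j\,\delta_0(d\xi)}{1-\pi_j}.
\end{align*}
The mass of $m_j$ is at most $(\pi_j+s_j)/(1-\pi_j)\le q_j/(1-q_j)$. We abbreviate
\begin{gather*}
a=\sum_j\int_{(0,1)}\PP(W_j<\theta)\,m_j(d\xi),\\
b=\PP(L\ge1),\qquad s=\sum_jm_j(\{0\}).
\end{gather*}
Write $\mu_j=(1-\pi_j)\nu_j+\varphi\mu_j$ and expand the product measure. Keeping only the terms with at most one factor $\varphi\mu_j$ yields
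\begin{align*}
\PP\Big(\sum_jZ_j<1\Big)\ge(1-b+a)\prod_j(1-\pi_j).
\end{align*}
Furthermore, $(1-\pi_j)/(1-q_j)=1+s_j/(1-q_j)\ge1+m_j(\{0\})$. Hence
\begin{align}
\frac{\PP(\sum_jZ_j<1)}{\prod_j(1-q_j)}\ge(1+s)(1-b+a)\ge1-R, \label{eq:R}
\end{align}
where $R\coloneqq b-a-s(1-b)$. We have to show $R\le0$.

\emph{Step 2: Moments.} We use $\EE\{Z_j\}=\pi_j+s_j$ to compute
\begin{align*}
(1-\pi_j)\EE\{L_j\}&=\EE\{Z_j^2(1-Z_j);0<Z_j<1\}\\
&\quad+s_j-\EE\{(Z_j-1)_+\},\\
(1-\pi_j)\EE\{L_j^2\}&=\EE\{Z_j^2(1-Z_j^2);0<Z_j<1\}\\
&\quad+\EE\{Z_j^2;Z_j<0\}.
\end{align*}
By \eqref{eq:slack}, both $\EE\{(Z_j-1)_+\}$ and $\EE\{Z_j^2;Z_j<0\}$ are at most $s_j$. With $1-\xi^2=2\theta-\theta^2$ this gives
\begin{align}
0\le\EE\{L_j\}\le\int\theta\,dm_j,\quad\EE\{L_j^2\}\le\int(2\theta-\theta^2)\,dm_j. \label{eq:mom}
\end{align}
Let $\alpha_i=\sum_j\int\theta^i\,dm_j$ for $i=0,1,2$. From \eqref{eq:odds} and the Cauchy--Schwarz inequality,
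\begin{align}
\alpha_0\le1/7,\qquad\alpha_2\ge7\alpha_1^2. \label{eq:alpha}
\end{align}
By independence and \eqref{eq:mom}, every $W\in\{L,W_1,\dots,W_n\}$ satisfies
\begin{align}
0\le\EE\{W\}\le\alpha_1,\qquad\EE\{W^2\}\le2\alpha_1-\alpha_2+\alpha_1^2. \label{eq:W}
\end{align}

\emph{Step 3: Leave-one-out bound.} For fixed $y\in\RR$ we have
\begin{align*}
L_j(y+L_j)_+^2=L_j\,y_+^2+L_j^2\,\Delta_{L_j}(y).
\end{align*}
We take expectations. The first term is at most $y_+^2\int\theta\,dm_j$ by \eqref{eq:mom}. In the second term, the values $L_j\in(0,1)$ contribute exactly $\int_{(0,1)}(1-\xi^2)\Delta_\xi(y)\,dm_j$. The values $L_j<0$ contribute at most $m_j(\{0\})\Delta_0(y)$, by \eqref{eq:slack} and $\Delta_\xi\le\Delta_0$. Thus
\begin{align*}
\EE\{L_j(y+L_j)_+^2\}\le\int T_\xi(y)\,m_j(d\xi).
\end{align*}
Since $W_j$ is independent of $L_j$, it follows that
\begin{align*}
b\le\EE\{L_+^3\}=\sum_j\EE\{L_jL_+^2\}\le\sum_j\int\EE\{T_\xi(W_j)\}\,dm_j.
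\end{align*}
The function $T_0(y)=y_+^2+2y_+$ is convex and nondecreasing, and $\EE\{L_j\}\ge0$. Jensen's inequality therefore gives $\EE\{T_0(W_j)\}\le\EE\{T_0(L)\}$. Set $W_{j,\xi}=W_j$ for $\xi>0$ and $W_{j,0}=L$. Subtracting $a+s(1-b)$ from the bound on $b$ yields
\begin{align*}
R\le\sum_j\int\EE\big\{T_\xi(W_{j,\xi})+\one\{W_{j,\xi}\ge\theta\}-1\big\}\,m_j(d\xi).
\end{align*}

\emph{Step 4: Conclusion.} We apply Lemma~\ref{lem:point}, expand the square and use \eqref{eq:W}. The coefficients of $\EE\{W\}$ and $\EE\{W^2\}$ are positive, so
\begin{align*}
R&\le-\tfrac65\alpha_1+\tfrac9{25}\alpha_2+\tfrac{16}5\alpha_1\big(\alpha_0-\tfrac35\alpha_1\big)\\
&\quad+\big(\tfrac{64}{25}\alpha_0+\alpha_1\big)\big(2\alpha_1-\alpha_2+\alpha_1^2\big).
\end{align*}
The right-hand side is nondecreasing in $\alpha_0$. The two inequalities in \eqref{eq:alpha} give in turn
\begin{align*}
R&\le\frac{-2\alpha_1-\alpha_2+78\alpha_1^2}{175}-\alpha_1\alpha_2+\alpha_1^3\\
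&\le-\frac{\alpha_1}{175}\big(2-71\alpha_1+1050\alpha_1^2\big).
\end{align*}
The last factor is positive, because $71^2<4\cdot2\cdot1050$. Hence $R\le0$, and \eqref{eq:bern} follows from \eqref{eq:R}.

Equality in \eqref{eq:bern} forces $\alpha_1=0$. As $\theta>0$ on $[0,1)$, all $m_j$ then vanish. So $\mu_j$ has no mass in $(0,1)$, and by \eqref{eq:slack} it has none outside $[0,1]$. Conversely, Bernoulli variables clearly give equality.
\end{proof}

\subsection{The worst-case quantile}
Let $\mathcal X(\sigma)$ denote the class of all independent real random variables $X_1,\dots,X_n$ with $\EE\{X_j\}=0$ and $\EE\{X_j^2\}\le\sigma_j^2$, and write $S=\sum_jX_j$.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $\sigma\in\RR^n_{\ge0}\setminus\{0\}$ and $0<\varepsilon\le1/8$.
\begin{enumerate}
\item[(i)] Every member of $\mathcal X(\sigma)$ satisfies $\PP(S\ge\rho_\varepsilon(\sigma))\le\varepsilon$, with equality if and only if it has the distribution \eqref{eq:extremal}.
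\item[(ii)] The bound $\PP(S\le\tau)\ge1-\varepsilon$ holds for all members of $\mathcal X(\sigma)$ if and only if $\tau\ge\rho_\varepsilon(\sigma)$.
\item[(iii)] For every $\tau\ge\sqrt7\,\Vert\sigma\Vert$,
\begin{align}
\max_{\mathcal X(\sigma)}\PP(S\ge\tau)=1-\prod_{j=1}^n\big(1-q_j(D)\big), \label{eq:tail}
\end{align}
where $D$ is the unique solution of $D(1-\sum_jq_j(D))=\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put $Z_j=q_j^*+X_j/D^*$. Then $\EE\{Z_j\}=q_j^*$ and
\begin{align*}
\EE\{Z_j^2\}\le(q_j^*)^2+q_j^*(1-q_j^*)=q_j^*.
\end{align*}
The event $S\ge\rho_\varepsilon(\sigma)$ coincides with $\sum_jZ_j\ge1$. Moreover,
\begin{align*}
1+\sum_j\frac{q_j^*}{1-q_j^*}\le\prod_j\frac1{1-q_j^*}=\frac1{1-\varepsilon}\le\frac87.
\end{align*}
Thus Proposition~\ref{prop:bern} applies and proves (i).

(ii) Sufficiency follows from (i). If $\tau<\rho_\varepsilon(\sigma)$, then by continuity $\tau<\rho_{\varepsilon'}(\sigma)$ for some $\varepsilon'\in(\varepsilon,1/2)$. By \eqref{eq:attained}, the variables \eqref{eq:extremal} constructed for $\varepsilon'$ satisfy $\PP(S>\tau)\ge\varepsilon'>\varepsilon$.

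(iii) By \eqref{eq:bounds} we have $\rho_{1/8}(\sigma)\le\tau$, and $\rho_{\varepsilon'}(\sigma)\to\infty$ as $\varepsilon'\to0$. Hence $\tau=\rho_{\varepsilon'}(\sigma)$ for some $\varepsilon'\le1/8$, and (i) gives \eqref{eq:tail}. The solution $D$ is unique, since $Dq_j(D)=\sigma_j^2/(D(1-q_j(D)))$ is nonincreasing in $D$.
\end{proof}

\begin{remark}
For equal $\sigma_j$ the variables \eqref{eq:extremal} are identically distributed. Hence \eqref{eq:tail} is also the sharp one-sided Chebyshev inequality for i.i.d.\ sample means, from $\sqrt7$ standard errors on.
\end{remark}

Some restriction on the risk level is necessary.

\begin{proposition}\label{prop:range}
Let $1/4<\varepsilon<1/2$ and $\sigma=(1,\eta)$ with $\eta>0$ sufficiently small. Then some member of $\mathcal X(\sigma)$ satisfies $\PP(S>\rho_\varepsilon(\sigma))>\varepsilon$.
\end{proposition}
\begin{proof}
Let $\tau_0=\sqrt{(1-\varepsilon)/\varepsilon}$. Since $D^*\ge2$, we have $q_2^*=O(\eta^2)$. Then \eqref{eq:D} and $(D^*)^{-2}=q_1^*(1-q_1^*)$ give
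\begin{align*}
q_1^*=\varepsilon-(1-\varepsilon)q_2^*+O(\eta^4),\quad q_2^*=\varepsilon(1-\varepsilon)\eta^2+O(\eta^4).
\end{align*}
Consequently,
\begin{align*}
\rho_\varepsilon(\sigma)=\sqrt{\tfrac{1-q_1^*}{q_1^*}}-D^*q_2^*=\tau_0\Big(1+\tfrac{1-3\varepsilon}2\eta^2\Big)+O(\eta^4).
\end{align*}
For $c>0$ let $V_c$ equal $c$ with probability $1/(1+c^2)$ and $-1/c$ otherwise. It has mean zero and variance one. Take independent $X_1=V_{c_1}$ and $X_2=\eta V_{c_2}$, where $c_2=\varepsilon\tau_0\eta$ and $(1+c_1^2)(1+c_2^2)=1/\varepsilon$. With probability $\varepsilon$,
\begin{align*}
S=c_1+\eta c_2=\tau_0\big(1+\tfrac\varepsilon2\eta^2\big)+O(\eta^4).
\end{align*}
This exceeds $\rho_\varepsilon(\sigma)$ for small $\eta$, because $\varepsilon>1-3\varepsilon$. Decreasing $c_1$ slightly raises the probability above $\varepsilon$.
\end{proof}

\section{Distributionally Robust MPC}\label{sec:mpc}
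\subsection{Control parameterization}
Over a horizon of length $N$ with given initial state $x_0$, we use the affine disturbance feedback policy \cite{goulart}
\begin{align}
u_t=v_t+\sum_{j=0}^{t-1}M_{t,j}w_j,\qquad t=0,\dots,N-1. \label{eq:policy}
\end{align}
The simplified policy of \cite{zhang,mark} is the special case in which $M_{t,j}$ depends only on $t-j$. In both cases the constraint \eqref{eq:cc} at step $t\ge1$ has the form \eqref{eq:dr} with $n=t$, where $\tau$ and the $g_j$ are affine in the decision variables $(v,M)$. At $t=0$ it is a linear inequality.

\subsection{Distributionally robust chance constraints}
Convexity of \eqref{eq:rho} is not apparent, since the $q_j^*$ enter with a negative sign. We expose it by adding a multiple of the defining equation \eqref{eq:D}, written as a geometric mean.

\begin{theorem}\label{thm:soc}
Let $n\ge1$ and $0<\varepsilon\le1/8$, and let $\sigma$ be given by \eqref{eq:sigma}. The following statements are equivalent.
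\begin{enumerate}
\item[(a)] The chance constraint \eqref{eq:dr} holds.
\item[(b)] $\tau\ge\rho_\varepsilon(\sigma)$.
\item[(c)] There exist $D,\gamma,d_1,\dots,d_n\ge0$ such that
\end{enumerate}
\begin{subequations}\label{eq:soc}
\begin{align}
&\left\Vert\begin{bmatrix}2\bar\Sigma^{1/2}g_j\\2d_j-D\end{bmatrix}\right\Vert\le D,\qquad j=1,\dots,n,\label{eq:soc1}\\
&D\le\gamma\le\Big(\frac{d_1\cdots d_n}{1-\varepsilon}\Big)^{1/n},\label{eq:soc2}\\
&D+\sum_{j=1}^nd_j-n\gamma\le\tau.\label{eq:soc3}
\end{align}
\end{subequations}
In particular, the set of all $(g_1,\dots,g_n,\tau)$ that satisfy \eqref{eq:dr} is convex and can be represented with $O(n)$ SOC constraints.
\end{theorem}
\begin{proof}
\emph{(a)$\Leftrightarrow$(b).} This is trivial for $\sigma=0$. Otherwise, the variables $X_j=g_j^\top w_j$ belong to $\mathcal X(\sigma)$. Conversely, given a member of $\mathcal X(\sigma)$, put $w_j=\bar\Sigma g_jX_j/\sigma_j^2$ if $\sigma_j>0$ and $w_j=0$ otherwise. Then $g_j^\top w_j=X_j$, and for $\sigma_j>0$
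\begin{align*}
\EE\{w_jw_j^\top\}\preceq\bar\Sigma g_jg_j^\top\bar\Sigma/\sigma_j^2\preceq\bar\Sigma.
\end{align*}
The equivalence is therefore Theorem~\ref{thm:main}(ii).

\emph{(b)$\Rightarrow$(c).} Constraint \eqref{eq:soc1} means $\sigma_j^2\le d_j(D-d_j)$. Choose $D=\gamma=D^*$ and $d_j=D^*(1-q_j^*)$, or all variables equal to zero if $\sigma=0$. Then \eqref{eq:soc1} and \eqref{eq:soc2} hold with equality, and the left-hand side of \eqref{eq:soc3} equals $\rho_\varepsilon(\sigma)$.

\emph{(c)$\Rightarrow$(b).} If $D=0$, then $\sigma=0$, $d=0$, $\gamma=0$ and $\tau\ge0$. Let $D>0$ and denote the right-hand side of \eqref{eq:soc2} by $G(d)$. Then all $d_j$ are positive and
\begin{align}
\tau\ge D+\sum_jd_j-nG(d). \label{eq:obj}
\end{align}
By \eqref{eq:soc1} we have $D\ge2\sigma_j$ and
\begin{align*}
d_j\le\bar d_j(D)\coloneqq D(1-q_j(D))\le D.
\end{align*}
The derivative of the right-hand side of \eqref{eq:obj} with respect to $d_j$ is $1-G(d)/d_j$. It is nonpositive as long as $d_j\le D\le G(d)$, and this remains true while we increase each $d_j$ to $\bar d_j(D)$. Hence
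\begin{align*}
\tau\ge f(D)\coloneqq D+\sum_j\bar d_j(D)-nG(\bar d(D)).
\end{align*}
Furthermore, $G(\bar d(D))\ge D$ means $\prod_j(1-q_j(D))\ge1-\varepsilon$, that is, $D\ge D^*$.

Since $f(D)\to\rho_\varepsilon(\sigma)$ as $D\downarrow D^*$, it remains to show that $f$ increases on $(D^*,\infty)$. On this interval, write $q_j=q_j(D)\le\varepsilon$ and $\omega=G(\bar d(D))/D\ge1$. Differentiating $\bar d_j(D-\bar d_j)=\sigma_j^2$ gives $\bar d_j'=(1-q_j)/(1-2q_j)$, so that
\begin{align*}
f'(D)=1-\sum_j\frac{q_j+\omega-1}{1-2q_j}.
\end{align*}
From $\omega^n\prod_j(1-q_j)^{-1}=(1-\varepsilon)^{-1}$ we obtain
\begin{align*}
n(\omega-1)+\sum_jq_j\le\frac{\varepsilon}{1-\varepsilon}.
\end{align*}
Therefore $f'(D)\ge1-\varepsilon/((1-\varepsilon)(1-2\varepsilon))>0$.

Finally, the hypograph of the geometric mean of $n$ nonnegative variables can be represented with $O(n)$ three-dimensional SOC constraints \cite[Sec.~3.3]{bental}.
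\end{proof}

\begin{remark}
The proof does not use the dynamics, and $\bar\Sigma$ may depend on $j$. Theorem~\ref{thm:soc} thus applies to any linear chance constraint with independent blocks of uncertain coefficients that have known means and covariance bounds.
\end{remark}

\subsection{Identically distributed disturbances}
As $\Piid\subset\Pind$, the constraints \eqref{eq:soc} are also safe for the model of \cite{mark}. By Proposition~\ref{prop:bounds}, they require a strictly smaller margin than \eqref{eq:cantelli} as soon as two $\sigma_j$ are nonzero.

\begin{proposition}\label{prop:iid}
Consider \eqref{eq:dr} with $\Piid$ in place of $\Pind$.
\begin{enumerate}
\item[(i)] Let $\varepsilon\le1/8$ and suppose that every pair $i,j$ satisfies $g_i=g_j$ or $g_i^\top\bar\Sigma g_j=0$. Then the constraint is equivalent to $\tau\ge\rho_\varepsilon(\sigma)$. In particular, $\rho_\varepsilon$ is the smallest function of $\sigma$ alone that is a valid back-off in all dimensions $n_w$.
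\item[(ii)] For $n_w=1$, $\bar\Sigma=1$, $n=2$ and all sufficiently small $\varepsilon$, the set of feasible $(g_1,g_2,\tau)$ is not convex.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Only necessity for $\sigma\neq0$ requires a proof. Let $\tau<\rho_\varepsilon(\sigma)$ and let $X_j^*$ be the violating variables from the proof of Theorem~\ref{thm:main}(ii). Let $J$ contain one index for each distinct vector $g_i$ with $\sigma_i>0$, and put
\begin{align*}
w=\sum_{i\in J}\bar\Sigma g_iX_i^*/\sigma_i^2.
\end{align*}
The vectors $\bar\Sigma^{1/2}g_i/\sigma_i$, $i\in J$, are orthonormal, so the distribution of $w$ lies in $\mathcal P$. Each $g_j^\top w$ is distributed as $X_j^*$. Hence independent copies of $w$ violate the constraint. For the last claim, take $n_w=n$, $\bar\Sigma=I$, and let $g_j$ be $\sigma_j$ times the $j$-th unit vector.

(ii) Let $\tau=\sqrt{17/\varepsilon}$ and $c=0.98\tau$. If $4w_1+2w_2>\tau$, then one of the two terms exceeds $c$, or both exceed $0.02\tau$. By independence and Chebyshev's inequality, the latter has probability $O(\varepsilon^2)$, uniformly over $\mathcal P$. Since $w_1$ and $w_2$ have the same distribution and
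\begin{align*}
\one\{4w>c\}+\one\{2w>c\}\le16w^2/c^2,
\end{align*}
the former has probability at most $16/c^2<0.99\varepsilon$. Thus $(4,2,\tau)$ and $(2,4,\tau)$ are feasible for small $\varepsilon$. Their midpoint $(3,3,\tau)$ is infeasible by (i), because \eqref{eq:bounds} implies $\rho_\varepsilon(3,3)\sqrt\varepsilon\to\sqrt{18}$ as $\varepsilon\to0$.
\end{proof}

\subsection{Optimization problem}
For weights $Q,R,P\succeq0$ and $\varepsilon_r\le1/8$, consider
\begin{align}
\min_{v,M}\ &\sup_{\PP\in\Pind}\EE\Big\{x_N^\top Px_N+\sum_{t=0}^{N-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\Big\}\nonumber\\
\text{s.t. }\ &\eqref{eq:sys},\ \eqref{eq:policy},\text{ and }\eqref{eq:cc}\text{ for all }t<N,\ \PP\in\Pind. \label{eq:ocp}
\end{align}
Cross terms between different disturbances have mean zero, and the expected cost is nondecreasing in each covariance. The supremum is therefore attained when all covariances equal $\bar\Sigma$, and it is a convex quadratic function of $(v,M)$. By Theorem~\ref{thm:soc}, problem \eqref{eq:ocp} is equivalent to an SOC program with $O(n_rN^2)$ cones.

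\section{Theoretical properties}\label{sec:theory}
Theorem~\ref{thm:soc} requires deterministic coefficients $g_j$. Re-optimizing the feedback online, or interpolating the initial state as in \cite{koehler,mark}, makes the closed-loop coefficients depend on the disturbances. We make no closed-loop claim for those schemes. Instead, we insert the back-off into the indirect feedback scheme of Hewing et al.\ \cite{hewing}, whose argument we follow.

Fix $K$ such that $A_K=A+BK$ is Schur stable, let $\varepsilon_r\le1/8$, and define
\begin{align*}
\sigma_{r,j}&=\Vert\bar\Sigma^{1/2}E^\top(A_K^\top)^j(h_r+K^\top l_r)\Vert,\\
c_{r,k}&=\rho_{\varepsilon_r}(\sigma_{r,0},\dots,\sigma_{r,k-1}),\qquad c_{r,0}=0.
\end{align*}
The sequence $c_{r,k}$ is nondecreasing in $k$ by Theorem~\ref{thm:main}(ii), since an additional summand may be zero. It is bounded by \eqref{eq:bounds}, so it has a finite limit $c_{r,\infty}$.

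\begin{assum}\label{ass:term}
There is a closed convex set $\mathbb Z_f$ such that $A_Kz\in\mathbb Z_f$ and $(h_r+K^\top l_r)^\top z\le1-c_{r,\infty}$ for all $z\in\mathbb Z_f$ and all $r$.
\end{assum}

At time $k$ we minimize a strictly convex quadratic function of the nominal inputs, which may depend on $x(k)$, subject to
\begin{subequations}\label{eq:mpc}
\begin{align}
&z_{0|k}=z^*_{1|k-1},\quad z_{t+1|k}=Az_{t|k}+Bv_{t|k},\\
&h_r^\top z_{t|k}+l_r^\top v_{t|k}\le1-c_{r,k+t},\quad z_{N|k}\in\mathbb Z_f \label{eq:tight}
\end{align}
\end{subequations}
for all $r$ and $t=0,\dots,N-1$, where $z^*_{1|-1}=x(0)$. We apply $u(k)=v^*_{0|k}+Ke(k)$ with $e(k)=x(k)-z_{0|k}$.

\begin{proposition}\label{prop:closed}
Let Assumption~\ref{ass:term} hold and let \eqref{eq:mpc} be feasible at $k=0$. Then it is feasible for all $k$, and the closed loop satisfies \eqref{eq:cc} for all $k\ge0$ and all $\PP\in\Pind$. Moreover, $c_{r,k}$ is the smallest constant $c$ with
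\begin{align}
\inf_{\PP\in\Pind}\PP\big((h_r+K^\top l_r)^\top e(k)\le c\big)\ge1-\varepsilon_r. \label{eq:prs}
\end{align}
\end{proposition}
\begin{proof}
Shift the optimal input sequence and append $Kz^*_{N|k}$. The tightening depends only on the absolute time $k+t$ and is at most $c_{r,\infty}$, so this candidate is feasible at time $k+1$. The error obeys $e(k+1)=A_Ke(k)+Ew(k)$ with $e(0)=0$, whatever the optimizer does. The statement on \eqref{eq:prs} is thus Theorem~\ref{thm:soc}. Combining \eqref{eq:prs} with \eqref{eq:tight} at $t=0$ gives \eqref{eq:cc}.
\end{proof}

If $\bar\Sigma$ is computed from offline samples and dominates the true covariance with confidence $1-\beta$, as in \cite{mark}, then the chance constraints hold with the same confidence.

\section{Numerical example}
Consider the integrator $x(k+1)=x(k)+u(k)+w(k)$ with $\bar\Sigma=1$ and a bound on the state. With $M=0$, the prediction error after $n$ steps is a sum of $n$ disturbances. Definition~\ref{def:rho} gives
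\begin{align*}
\frac{\rho_\varepsilon(\sigma)}{\Vert\sigma\Vert}=\frac{1-nq}{\sqrt{nq(1-q)}},\qquad q=1-(1-\varepsilon)^{1/n}.
\end{align*}
By Proposition~\ref{prop:iid}(i), this value is exact for both $\Pind$ and $\Piid$. It is listed in Table~\ref{tab}. The column $n=1$ is Cantelli's factor, and the column $n\to\infty$ is the lower bound in \eqref{eq:bounds}.

\begin{table}[h]
\centering
\caption{Exact back-off in standard deviations.}\label{tab}
\begin{tabular}{l|ccccc}
\toprule
$\varepsilon$&$n=1$&$n=2$&$n=5$&$n=10$&$n\to\infty$\\
\midrule
$0.10$&$3.00$&$2.88$&$2.80$&$2.78$&$2.76$\\
$0.05$&$4.36$&$4.27$&$4.22$&$4.21$&$4.19$\\
$0.01$&$9.95$&$9.91$&$9.89$&$9.88$&$9.87$\\
\bottomrule
\end{tabular}
\end{table}

For $\varepsilon=0.1$ and $n=10$, a given margin tolerates a covariance that is about $16\%$ larger than \eqref{eq:cantelli} allows. The results also show how much independence can achieve at best. By Theorem~\ref{thm:soc} and \eqref{eq:bounds}, no back-off that is valid on $\Pind$ can undercut Cantelli's by more than about $8\%$ at $\varepsilon=0.1$, for any system and any affine policy. A larger reduction requires additional information, such as a common distribution or its shape.

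\section{Conclusion}
We have determined the sharp form of Cantelli's inequality for independent summands at risk levels up to $1/8$. The associated half-space chance constraint has an exact SOC representation, so that independence can be fully exploited in moment-based control with affine policies without losing convexity. The largest risk level up to which the formula always holds lies between $1/8$ and $1/4$. Its value remains open, as does the exact back-off for identically distributed disturbances with general coefficients.

\end{document}
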